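# A filter-trust-region method can converge to a maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard assumptions, a convergent run of the filter-trust-region algorithm of Gould, Sainvitu and Toint has a second-order critical limit. We show that this limit can be a strict maximizer, although every step is an exact Newton step and the true Hessian is positive definite at every iterate. In each dimension $n\ge3$ this happens on a polynomial of degree 12, from an open set of starting points, provided the algorithm's cap on objective values is not below the maximum. On suitable coercive polynomials, convergence to a strict local maximizer occurs for all parameter values and all starting points in a prescribed compact set. The objective can also be made to agree with a strongly convex function near any prescribed number of consecutive iterates. For analytic objectives in one or two variables, with exact Hessians and exact model minimization, the iterates cannot converge to a strict local maximizer without landing on it.

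## 1 Introduction

Filters were devised by Fletcher and Leyffer [3] for constrained optimization, and were adapted to nonlinear equations by Gould, Leyffer and Toint [5]. Gould, Sainvitu and Toint [6] then applied them to unconstrained minimization. Their algorithm may accept a step that raises the objective, as long as the quadratic model is convex and the new gradient compares well with those stored in a filter. They prove that some limit point is first-order critical. They also prove that, with asymptotically exact Hessians, a convergent sequence of iterates has a second-order critical limit [6, Theorems 3.6–3.9]. Their Example 3.1 shows that the first result does not extend to all limit points. Here we ask how far the second can be improved.

A descent method has one further guarantee: it cannot converge to a strict local maximizer, except by landing on it. Grippo, Lampariello and Lucidi [8] exclude maximizers for their nonmonotone line search as well. One would expect the same of the filter algorithm with exact Hessians, since it only moves uphill from points where the Hessian is positive semidefinite. We show that, for analytic objectives and exact model minimization, this expectation is correct if and only if $n\le2$. Moreover, when $n\ge3$ the failure cannot be prevented by a test that inspects a bounded number of recent iterates and never intervenes on strongly convex problems. A comparison with the best iterate found so far does prevent it.

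It is classical that Newton's method is attracted to nondegenerate maximizers. In that case the nearby Hessians are negative definite, which the algorithm of [6] detects. Convergence to non-minimizers has also been produced by sampling noise [11], and by positive definite models that differ from the true Hessian [12]. Our examples use neither device. We know of no earlier analytic example in which Newton iterates with positive definite Hessians converge to a strict maximizer.

The closest constructions are those of Mascarenhas [10] and Dai [2], from which we borrow the idea of an orbit that is self-similar under a diagonal scaling. Their orbits decrease the objective and approach non-critical cycles. The study of Newton's method near a singular root through the motion of a normalized iterate is found in Griewank and Osborne [7].

Section 2 recalls the algorithm, and Section 3 constructs the examples. Tests for nonconvexity are examined in Section 4, and problems in one or two variables in Section 5. Section 6 concludes.

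## 2 The problem and the algorithm

The problem is

$$\min_{x\in\mathbb R^n}f(x),\tag{2.1}$$

with $f$ twice continuously differentiable. Norms are Euclidean unless stated otherwise. At the iterate $x_k$, with $g_k=\nabla f(x_k)$ and a symmetric matrix $H_k$, the algorithm uses the model

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks.\tag{2.2}$$

The filter $\mathcal F$ is a list of gradients at earlier iterates. A point $x$ is *acceptable* if every $v\in\mathcal F$ has an index $j$ such that

$$|\partial_jf(x)|\le|v_j|-\gamma_g\|v\|.\tag{2.3}$$

Dominated entries may be deleted from $\mathcal F$; none of our results depends on whether they are. We restate Algorithm 2.1 of [6] in the detail that we need.

**Algorithm 2.1**

**Step 0: Initialization.** Choose $x_0$, a radius $\Delta_0>0$, a cap $f_{\sup}\ge f(x_0)$, and constants $\gamma_g\in(0,1/\sqrt n)$ and $\eta_1,\gamma_1\in(0,1)$. The filter is empty and the flag `RESTRICT` is off.

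**Step 1: Trial point.** Find a step $s_k$ giving sufficient decrease in $m_k$, and let $x_k^+=x_k+s_k$. The bound $\|s_k\|\le\Delta_k$ is required only if `RESTRICT` is on or $H_k$ has a negative eigenvalue. Let $\rho_k$ be the decrease in $f$ divided by the decrease in $m_k$.

**Step 2: Acceptance.** Reject $x_k^+$ if $f(x_k^+)>f_{\sup}$. Otherwise apply one of two rules.

- **(a)** If $H_k$ is positive semidefinite and $x_k^+$ is acceptable, accept it. Store its gradient in $\mathcal F$ when $\rho_k<\eta_1$ or $\|s_k\|>\Delta_k$.
- **(b)** In all other cases, accept $x_k^+$ exactly when $\rho_k\ge\eta_1$ and $\|s_k\|\le\Delta_k$. If it is accepted and $H_k$ has a negative eigenvalue, empty $\mathcal F$ and set $f_{\sup}=f(x_k^+)$.

**Step 3: Updates.** After an acceptance, set $x_{k+1}=x_k^+$ and turn `RESTRICT` off. After a rejection, set $x_{k+1}=x_k$ and turn it on. Update the radius as in [6], which always gives $\Delta_{k+1}\ge\gamma_1\Delta_k$, and return to Step 1.

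Our examples grant the algorithm exact information.

**E1** For all $k$, $H_k=\nabla^2f(x_k)$.

**E2** If $H_k$ is positive definite and `RESTRICT` is off, then $s_k=-H_k^{-1}g_k$.

The step in E2 is the global minimizer of the model, so it gives sufficient decrease. We denote the Newton map by

$$N_f(x)=x-[\nabla^2f(x)]^{-1}\nabla f(x).$$

## 3 Convergence to a maximizer

We first build a polynomial on which one Newton orbit climbs to the maximizer along a curve. We then show that this orbit attracts its neighbours, and that the filter accepts all their steps.

### 3.1 A self-similar Newton orbit

Fix $n\ge3$ and integer weights $1=w_1<w_2<w_3=\dots=w_n$. Fix $d$ such that each $d/w_i$ is an even integer at least 4, and a real number $c$ with $0<|c|\le\frac12$. Let $e_i$ be the coordinate vectors, and put

$$e=(1,\dots,1)^T,\quad w=(w_1,\dots,w_n)^T,\quad W=\operatorname{diag}(w_i),\quad L_t=\operatorname{diag}(t^{w_i}).$$

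A polynomial $p$ is *weighted homogeneous* if $p(L_ty)=t^dp(y)$ for all $t$ and $y$. Differentiating this identity gives

$$(Wy)^T\nabla p(y)=d\,p(y),\qquad\nabla^2p(y)\,Wy=(dI-W)\nabla p(y).\tag{3.4}$$

For $t\ne0$, the affine invariance of Newton's method also gives

$$N_p(L_ty)=L_tN_p(y).\tag{3.5}$$

Hence, if $N_p(e)=L_ce$, the Newton orbit of $e$ is $\{L_{c^k}e\}$ and tends to zero. We measure the deviation from the curve $\{L_te\}$ by the vector $u(y)\in\mathbb R^{n-1}$ with components

$$u_i(y)=\frac{y_i}{y_1^{w_i}}-1\qquad(i=2,\dots,n;\ y_1\ne0).$$

Note that $u(e)=0$ and $u(L_ty)=u(y)$.

Let $s=L_ce-e$ and $w^+=L_cw$. Given a candidate $a\in\mathbb R^n$ for the gradient at $e$, define

$$b=(dI-W)a,\qquad G=\begin{pmatrix}w^Tb&-w^Ta\\ s^Tb&-s^Ta\end{pmatrix}.$$

We call $a$ *admissible* if $a_3\ne0$, $a_i=0$ for $i>3$, and

$$w^Ta<0,\qquad b^Tw^+\ne0,\qquad G\text{ is symmetric and positive definite}.\tag{3.6}$$

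**Lemma 3.1** *Suppose that $a$ is admissible. Then there is a weighted homogeneous polynomial $p$ of degree $d$ such that*

1. *$p(y)<0$ for all $y\ne0$;*
2. *$\nabla p(e)=a$, $\nabla^2p(e)$ is positive definite, and $N_p(e)=L_ce$;*
3. *the map $u\circ N_p$ and its Jacobian vanish at $e$.*

**Proof.** *The Hessian.* Let $X=[w,\ s]$ and $Y=[b,\ -a]$, so that $G=X^TY$. In particular $X$ has rank two. Let $\Pi$ be the orthogonal projector onto the null space of $X^T$, and define

$$H=YG^{-1}Y^T+\Pi.$$

This matrix is symmetric and positive semidefinite. If $y^THy=0$, then $\Pi y=0$, so $y=X\zeta$ for some $\zeta$. Also $0=Y^Ty=G\zeta$, so $y=0$. Thus $H$ is positive definite. Since $HX=Y$, we have

$$Hw=b,\qquad Hs=-a.\tag{3.7}$$

For a polynomial $\psi$ of degree at most three on $\mathbb R^{n-1}$, let

$$p_\psi(y)=y_1^d\,\psi(u(y)).$$

Because $3w_i<d$, this is a weighted homogeneous polynomial divisible by $y_1$. Start with

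$$\psi(u)=\frac{w^Ta}{d}+\sum_{i\ge2}a_iu_i+\frac12\sum_{i,j\ge2}H_{ij}u_iu_j.$$

On the hyperplane $y_1=1$ we have $u_i=y_i-1$. The entries of $\nabla p_\psi(e)$ and $\nabla^2p_\psi(e)$ whose indices all exceed one therefore agree with those of $a$ and $H$. The first identity in (3.4) then gives $\nabla p_\psi(e)=a$. The second, with (3.7), shows that $\nabla^2p_\psi(e)-H$ annihilates $w$. This symmetric matrix vanishes outside its first row and column, and $w_1=1$, so it is zero. Property 2 now follows from (3.7).

*The third derivatives.* Let $N=N_{p_\psi}$, and let the symmetric matrix $T$ be the derivative of $\nabla^2p_\psi$ at $e$ in the direction $s$. Differentiating

$$\nabla^2p_\psi(y)\,(N(y)-y)=-\nabla p_\psi(y)$$

at $e$ gives $N'(e)=-H^{-1}T$. Differentiating (3.5) with respect to $t$ at $t=1$ gives $N'(e)w=w^+$. With $v=Hw^+$, we therefore have $Tw=-v$ and $v^Tw=b^Tw^+\ne0$. Consequently

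$$S=-T-\frac{vv^T}{v^Tw}$$

is symmetric and satisfies $Sw=0$.

The Jacobian $Q=u'(e)$ acts by $(Qy)_i=y_i-w_iy_1$. It is surjective and its kernel is spanned by $w$. Hence $S=Q^T\tilde SQ$ for a symmetric matrix $\tilde S$, and $Qs\ne0$. Choose a cubic form on $\mathbb R^{n-1}$ whose derivative in the direction $Qs$ is $\frac12u^T\tilde Su$. Such a form is found by taking $Qs$ as the first basis vector and integrating in the first coordinate.

Add this cubic form to $\psi$. The derivatives of $p_\psi$ at $e$ of order at most two are unchanged, while $T$ becomes $T+S$. We now have

$$N'(e)=\frac{w^+v^T}{v^Tw}.$$

The vector $w^+$ is tangent at $L_ce$ to the curve $\{L_te\}$, on which $u$ vanishes. Thus $u'(L_ce)N'(e)=0$, which proves property 3.

*The sign.* Finally, let

$$p(y)=p_\psi(y)-\kappa\sum_{i\ge2}\big(y_i-y_1^{w_i}\big)^{d/w_i},\qquad\kappa>0.\tag{3.8}$$

The added terms are weighted homogeneous and vanish to order at least four at $e$, so properties 2 and 3 persist. If $y_1=0$ and $y\neq0$, then $p(y)=-\kappa\sum_{i\ge2}y_i^{d/w_i}<0$. If $y_1\ne0$, then

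$$p(y)=y_1^d\Big[\psi(u)-\kappa\sum_{i\ge2}u_i^{d/w_i}\Big],\qquad u=u(y).$$

Since $\psi(0)<0$, the function $\psi$ is negative on a ball around zero. Outside that ball the quotient $\psi(u)/\sum_iu_i^{d/w_i}$ is bounded, because $\psi$ has degree at most three. Property 1 therefore holds for large $\kappa$. Weighted homogeneity bounds the degree of $p$ by $d$, and the coefficient of $y_1^d$ is $p(e_1)\ne0$. □

Admissible vectors can be obtained from a polynomial in one variable.

**Lemma 3.2** *Let $\bar a=(\bar a_1,\bar a_2,\bar a_3,0,\dots,0)^T$ with $\bar a_3\neq0$, and define*

$$r(t)=\sum_{i=1}^3\bar a_i(1-t^{w_i}),\qquad\Lambda(t)=\frac{t\,r'(t)}{r(t)}.$$

*Suppose that*

$$r'(1)=0,\quad r''(1)>0,\quad r(c)>0,\quad\Lambda(c)=d,\quad\Lambda'(c)\ne0.\tag{3.9}$$

*Then $w^T\bar a=0$, and $\bar a$ is a limit of admissible vectors.*

**Proof.** Let $\bar b=(dI-W)\bar a$, and write $\mathcal Dr(t)=t\,r'(t)$. For $j=1,2$ we have $\mathcal D^jr(t)=-\sum_iw_i^j\bar a_it^{w_i}$. It follows that

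$$w^T\bar a=-r'(1)=0,\qquad w^T\bar b=r''(1)>0,\qquad-s^T\bar a=r(c)>0,$$

and that

$$s^T\bar b=(\mathcal Dr-d\,r)(c)=0,\qquad\bar b^Tw^+=\mathcal D(\mathcal Dr-d\,r)(c)=c\,\Lambda'(c)\,r(c)\ne0.$$

The numbers $(d-w_i)(1-c^{w_i})/w_i$ for $i=1,2$ are distinct, because $0<1-c^{w_2}<w_2(1-c)$. Hence there is a vector $v$ in the span of $e_1$ and $e_2$ with $w^Tv=-1$ and $s^T(dI-W)v=1$. For $a=\bar a+\delta v$ we have $w^Ta=-\delta$, and both off-diagonal entries of $G$ equal $\delta$. Thus (3.6) holds for all small $\delta>0$. □

**Example 3.1** Take $(w_1,w_2,w_3)=(1,2,3)$, $d=12$ and any $c\in(0,\frac12]$. Define $\beta\in(0,c)$ by

$$\frac c{c-\beta}=12+\frac{2c}{1-c},$$

and let $r(t)=(t-1)^2(t-\beta)$. Then $r$ has the form required in Lemma 3.2, and the first three conditions in (3.9) hold. Since $\Lambda(t)=2t/(t-1)+t/(t-\beta)$, we also have

$$\Lambda(c)=12,\qquad\Lambda'(c)=-\frac2{(c-1)^2}-\frac\beta{(c-\beta)^2}<0.$$

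Admissible vectors therefore exist. For an instance that can be checked directly, take $n=3$, $c=\frac12$ and $a=(-91,117,-48)^T$. Then

$$b=(-1001,1170,-432)^T,\quad w^Ta=-1,\quad b^Tw^+=-\tfrac{155}2,\quad G=\begin{pmatrix}43&1\\1&1/4\end{pmatrix}.$$

### 3.2 An open set of starting points

Let $p$ be given by Lemma 3.1. For $R,M>0$, let $\mathcal C(R,M)$ be the class of functions $f=p+h$ such that

- $h\in C^\infty(\mathbb R^n)$, and its partial derivatives of orders $0,\dots,d$ vanish at the origin;
- the partial derivatives of $h$ of order $d+1$ are bounded in absolute value by $M$ on the ball $\|z\|\le R$.

For each such $f$, the origin is a strict local maximizer and an isolated critical point. To see this, write a point with $0<\|z\|\le1$ as $z=L_ty$, where $\|y\|=1$ and $\|z\|\le t\le1$. This gives $p(z)\le-\kappa_0\|z\|^d$ for some $\kappa_0>0$. Both $f(z)$ and

$$(Wz)^T\nabla f(z)=d\,p(z)+O(\|z\|^{d+1})$$

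are then negative for small $z\ne0$.

We next show that Newton's method is trapped in the open set

$$U_\varepsilon=\{z\mid0<|z_1|<\varepsilon^2,\ \|u(z)\|<\varepsilon\}.$$

**Lemma 3.3** *For all sufficiently small $\varepsilon>0$, depending only on $p$, $R$ and $M$, the following holds. If $f\in\mathcal C(R,M)$ and $z\in U_\varepsilon$, then $\nabla^2f(z)$ is positive definite, the point $z^+=N_f(z)$ belongs to $U_\varepsilon$, and*

$$f(z)<f(z^+)<0,\qquad\|z^+\|\le\tfrac32|c|\,\|z\|,\tag{3.10}$$

$$\|\nabla f(z^+)\|\le c^2\|\nabla f(z)\|,\qquad|\partial_3f(z)|\ge\tfrac9{10}\|\nabla f(z)\|.\tag{3.11}$$

**Proof.** All implied constants depend only on $p$, $R$ and $M$. For small $t\neq0$, let $f_t(y)=t^{-d}f(L_ty)$. Taylor's theorem gives $\partial^\alpha h(z)=O(\|z\|^{d+1-|\alpha|})$ for $|\alpha|\le2$. Since $\|L_t\|=|t|$, we obtain

$$\partial^\alpha(f_t-p)(y)=O(|t|)\qquad\text{for }|\alpha|\le2,\ \|y\|\le2\sqrt n.\tag{3.12}$$

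Write $z\in U_\varepsilon$ as $z=L_ty$, with $t=z_1$. Then $|t|<\varepsilon^2$ and $\|y-e\|=\|u(z)\|<\varepsilon$. By (3.12), $\nabla^2f_t(y)=\nabla^2p(e)+O(\varepsilon)$ is positive definite. As $d$ is even, so is

$$\nabla^2f(z)=t^dL_t^{-1}\nabla^2f_t(y)L_t^{-1}.$$

Moreover, $z^+=L_ty^+$, where

$$y^+=N_{f_t}(y)=N_p(y)+O(\varepsilon^2)=L_ce+O(\varepsilon).$$

Property 3 of Lemma 3.1 gives $u(N_p(y))=O(\varepsilon^2)$. Hence

$$u(z^+)=u(y^+)=O(\varepsilon^2),\qquad z_1^+=t\,(c+O(\varepsilon)),\tag{3.13}$$

and $z^+\in U_\varepsilon$ when $\varepsilon$ is small.

We also have $\nabla f(z)=t^dL_t^{-1}(a+O(\varepsilon))$. The ordering of the weights and the vanishing of $a_4,\dots,a_n$ then give, throughout $U_\varepsilon$,

$$\begin{aligned}z&=z_1\,(e_1+O(\varepsilon)),\\ f(z)&=z_1^d\,(p(e)+O(\varepsilon)),\\ \nabla f(z)&=z_1^{d-w_3}\,(a_3e_3+O(\varepsilon)).\end{aligned}\tag{3.14}$$

Apply (3.14) at $z$ and at $z^+$, and use (3.13). Since $p(e)<0$, $a_3\ne0$ and $d-w_3>2$, this yields (3.10) and (3.11) for small $\varepsilon$. □

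The algorithm never interrupts such an orbit.

**Lemma 3.4** *Let $f$ and $\varepsilon$ be as in Lemma 3.3, and suppose that E1 and E2 hold. Suppose also that $\nabla^2f(x_0)$ is positive definite, that $N_f(x_0)\in U_\varepsilon$, and that initially $f_{\sup}\ge0$. Then, for every $k$, $H_k$ is positive definite and $x_{k+1}=N_f(x_k)$ is accepted by rule (a). Moreover, $x_k\to0$.*

**Proof.** Suppose that the claim holds for all iterations before $k$. Then `RESTRICT` is off, $f_{\sup}$ is unchanged, the points $x_1,\dots,x_k$ lie in $U_\varepsilon$, and $\mathcal F\subseteq\{g_1,\dots,g_k\}$. By Lemma 3.3, or by hypothesis when $k=0$, the matrix $H_k$ is positive definite and $x_k^+=N_f(x_k)\in U_\varepsilon$. In particular $f(x_k^+)<0\le f_{\sup}$.

Let $g_l\in\mathcal F$. Since $\gamma_g<1/\sqrt3$, the bounds (3.11) give

$$|\partial_3f(x_k^+)|\le\tfrac14\|g_l\|\le\big(\tfrac9{10}-\gamma_g\big)\|g_l\|\le|\partial_3f(x_l)|-\gamma_g\|g_l\|.$$

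Thus (2.3) holds with $j=3$, and rule (a) accepts $x_k^+$. Convergence follows from (3.10). □

We now obtain our first main result.

**Theorem 3.5** *Let $n\ge3$ and $\theta\in(0,1)$. There are a polynomial $p$ of degree 12 on $\mathbb R^n$ and a nonempty open set $U$ with the following properties.*

1. *The origin is the strict global maximizer and the only critical point of $p$, with $p(0)=0$. It lies in the closure of $U$.*
2. *Let Algorithm 2.1 be applied to $p$ under E1 and E2, with $x_0\in U$ and $f_{\sup}\ge0$. Then, for every $k$, $\nabla^2p(x_k)$ is positive definite, the Newton step is accepted, and*

$$p(x_{k+1})>p(x_k),\qquad\|x_{k+1}\|\le\theta\|x_k\|,\qquad\|g_{k+1}\|\le\theta\|g_k\|.$$

**Proof.** Use Example 3.1 with $c=\theta/2$, and let $p$ be given by Lemma 3.1. The first identity in (3.4) excludes nonzero critical points. Apply Lemmas 3.3 and 3.4 with $f=p$ and $U=U_\varepsilon$. □

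This does not contradict [6, Theorem 3.9], because $\nabla^2p(0)=0$ and the origin is therefore second-order critical. Several natural precautions have no effect on the example.

- The safeguard discussed after Example 3.1 of [6] compares the current gradient norm with the smallest one found so far. It is never triggered, since the gradient norms decrease.
- The stopping rule suggested in [6] asks for a small gradient and a convex model. It reports success for every positive tolerance.
- If $\theta\le\gamma_1$ and $2\|x_0\|\le\Delta_0$, then $\|s_k\|\le2\theta^k\|x_0\|\le\Delta_k$. Confining all steps to the trust region then changes nothing.
- By Lemma 3.3, the behaviour persists near the origin for every $C^\infty$ function with the same Taylor polynomial of degree 12.

The polynomial $p$ is unbounded below, the set $U$ may be small, and the choice $f_{\sup}=f(x_0)$ is excluded. All three restrictions disappear if the degree is allowed to grow.

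**Theorem 3.6** *Let $n\ge3$, and let $K\subset\mathbb R^n\setminus\{0\}$ be compact. There is a coercive polynomial $f$, for which the origin is a strict local maximizer and an isolated critical point, with the following property. Under E1 and E2, for every $x_0\in K$ and every choice of the other data in Step 0, all the $H_k$ are positive definite, all Newton steps are accepted, and $x_k\to0$.*

**Proof.** Let $p$ be any polynomial given by Lemma 3.1. Choose $R>0$ such that $\|z\|\ge3R$ on $K$. Take $\varepsilon$ small enough that Lemma 3.3 applies to $\mathcal C(R,1)$ and that $U_\varepsilon$ lies in the ball of radius $R$. Pick $\xi\in U_\varepsilon$, and let $F(z)=\|z-\xi\|^2$. Let $\chi$ be a smooth function equal to 0 for $\|z\|\le R$ and to 1 for $\|z\|\ge2R$, and set $h_0=\chi\,(F-p)$.

Fix a closed ball around the origin that contains $K$ and has radius at least $3R$. Polynomials are dense in the $C^{d+1}$ functions on this ball, so we may approximate $h_0$ by a polynomial in that norm. We modify the approximation twice.

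First, subtract its Taylor polynomial of degree $d$ at the origin. This is a small change, because $h_0$ vanishes near the origin. Second, add a small positive multiple of $\|z\|^{2l}$, where $2l$ exceeds both $d$ and the current degree.

We obtain a polynomial $h$, as close to $h_0$ in $C^{d+1}$ as we wish, such that $f=p+h$ is coercive and belongs to $\mathcal C(R,1)$. On $K$, the function $f$ and its first two derivatives are then as close as we wish to those of $F$. There we have $F\ge4R^2$, $\nabla^2F=2I$ and $N_F\equiv\xi$. We may therefore ensure that, for every $x_0\in K$, the Hessian $\nabla^2f(x_0)$ is positive definite, $N_f(x_0)\in U_\varepsilon$ and $f(x_0)>0$. The last inequality forces $f_{\sup}>0$, and Lemma 3.4 applies. □

## 4 Detecting nonconvexity

The filter in [6] is meant to operate where the problem is convex, and convexity is judged from $H_k$ alone. One might hope to repair the algorithm by also using the function values and derivatives at recent iterates. We show that no fixed number of them is enough.

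Write

$$B_f(y,z)=f(z)-f(y)-\nabla f(y)^T(z-y).$$

We need a standard extension argument, whose smoothing step follows Ghomi [4].

**Lemma 4.1** *Let $f\in C^\infty(\mathbb R^n)$, and let $Z_0$ be a finite set. Suppose that $\nabla^2f$ is positive definite on $Z_0$, and that $B_f(y,z)>0$ for all distinct $y,z\in Z_0$. Then some strongly convex function in $C^\infty(\mathbb R^n)$ coincides with $f$ on a neighbourhood of $Z_0$.*

**Proof.** For small $\mu>0$, the function $\phi=f-\mu\|\cdot\|^2$ satisfies the same hypotheses. Let $Z$ be a union of small disjoint closed balls centred at the points of $Z_0$. Then $B_\phi\ge0$ on $Z\times Z$, by convexity within each ball and by continuity between different balls. Hence the convex function

$$\Phi(z)=\max_{y\in Z}\big[\phi(y)+\nabla\phi(y)^T(z-y)\big]$$

equals $\phi$ on $Z$.

Let $\Phi_\delta$ be the convolution of $\Phi$ with a nonnegative mollifier of radius $\delta$. It is smooth and convex. Let $\chi$ be smooth, equal to 1 near $Z_0$, and compactly supported in the interior of $Z$. Then $\chi\,(\phi-\Phi_\delta)\to0$ in $C^2$ as $\delta\to0$. For small $\delta$, the function

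$$\Phi_\delta+\chi\,(\phi-\Phi_\delta)+\mu\|\cdot\|^2$$

has Hessian at least $\mu I$ everywhere, and it equals $f$ where $\chi=1$. □

In the construction of Section 3.1 we have $p(e)=w^Ta/d$. For fixed $t$, and with $\bar a$ as in Lemma 3.2, it follows that

$$B_p(e,L_te)=\frac{w^Ta}d(t^d-1)+\sum_ia_i(1-t^{w_i})\longrightarrow r(t)\quad\text{as }a\to\bar a.\tag{4.15}$$

We therefore look for a polynomial $r$ that satisfies (3.9) and is positive for all $t\ne1$. The one in Example 3.1 is not, but other weights and a negative $c$ provide one.

**Example 4.1** Take $(w_1,w_2,w_3)=(1,3,4)$, $d=24$, $c=-\frac27$ and

$$r(t)=(t-1)^2q(t),\qquad q(t)=t^2+\beta t+2\beta-1,\qquad\beta=\tfrac{1602}{2989}.$$

Expanding gives $r(t)=t^4+(\beta-2)t^3+(2-3\beta)t+2\beta-1$, which has the form required in Lemma 3.2. We compute

$$q(c)=\frac9{20923},\qquad q'(c)=-\frac{106}{2989},\qquad\min_tq(t)=q(c)-\frac{q'(c)^2}4=\frac{1034}{2989^2}.$$

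Thus $r(t)>0$ for all $t\ne1$, and $r'(1)=0<r''(1)$. Furthermore,

$$\Lambda(c)=\frac{2c}{c-1}+\frac{c\,q'(c)}{q(c)}=\frac49+\frac{212}9=24,$$

and

$$c\,\Lambda'(c)=-\frac{2c}{(c-1)^2}+\frac{c\,q'(c)+2c^2}{q(c)}-\Big(\frac{c\,q'(c)}{q(c)}\Big)^2=\frac{28+32652-44944}{81}\ne0.$$

Hence (3.9) holds.

**Theorem 4.2** *Let $n\ge3$ and $m\ge1$. The polynomial $f$ of Theorem 3.6 can be chosen with the following additional property. For every run described there and every $k\ge0$, some strongly convex $C^\infty$ function coincides with $f$ on a neighbourhood of $\{x_k,\dots,x_{k+m}\}$. The same holds for Theorem 3.5, with $\theta=\frac12$ and with degree 24 in place of 12.*

**Proof.** Use the data of Example 4.1. By Lemma 3.2 and (4.15), there is an admissible $a$ for which the polynomial $p$ of Lemma 3.1 satisfies

$$B_p(e,L_{c^j}e)>0\qquad\text{for all integers }j\text{ with }0<|j|\le m.\tag{4.16}$$

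The proofs of Theorems 3.5 and 3.6 apply to this $p$, since $\frac32|c|<\frac12$. All Hessians along the runs are positive definite. By Lemma 4.1, it is enough to prove that $B_f(x_{k+i},x_{k+j})>0$ for distinct $i,j\in\{0,\dots,m\}$.

Suppose first that $x_k\in U_\varepsilon$, and let $t$ be its first coordinate. Repeated use of (3.13) gives

$$x_{k+i}=L_t\big(L_{c^i}e+O(\varepsilon)\big)\qquad(0\le i\le m),$$

with constants that now also depend on $m$. By (3.12) and weighted homogeneity,

$$B_f(x_{k+i},x_{k+j})=t^d\big[c^{id}B_p(e,L_{c^{j-i}}e)+O(\varepsilon)\big].$$

By (4.16), this is positive for small $\varepsilon$, uniformly in $x_k\in U_\varepsilon$ and $f\in\mathcal C(R,1)$.

Only the pairs involving $x_0\in K$ in Theorem 3.6 remain. Let $\varepsilon$ and the approximation error in that proof tend to zero. By (3.14), the quantities $\xi$, $x_j$, $f(x_j)$ and $g_j$, for $j\ge1$, tend to zero uniformly. At the same time $f(x_0)\to\|x_0\|^2$ and $g_0\to2x_0$, uniformly on $K$. Both $B_f(x_0,x_j)$ and $B_f(x_j,x_0)$ therefore tend uniformly to $\|x_0\|^2\ge9R^2$. They are positive once $\varepsilon$ and the error are small enough. □

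To state the consequence, we define a *test with memory $m$*. At iteration $k$, such a test inspects the points $x_{\max(0,k-m+1)},\dots,x_k,x_k^+$, together with the values and derivatives of any order of $f$ at these points. It then decides whether to raise an alarm. We call the test *sound* if it raises no alarm on data from a strongly convex $C^\infty$ function.

**Corollary 4.3** *Let $n\ge3$, $m\ge1$, and let $K\subset\mathbb R^n\setminus\{0\}$ be compact. Consider any method that follows Algorithm 2.1, under E1 and E2, until a sound test with memory $m$ raises an alarm, and then proceeds arbitrarily. On the coercive polynomial of Theorem 4.2, this method converges to a strict local maximizer from every $x_0\in K$.*

**Proof.** By Theorem 4.2, the data inspected at each iteration also belong to a strongly convex $C^\infty$ function. No alarm is ever raised. □

The restriction to recent iterates is essential, because one well-chosen older point is enough. Let $\hat x_k$ be a point with least objective value among $x_0,\dots,x_k$. Strengthen the definition of acceptability by requiring, in addition to (2.3), that

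$$f(\hat x_k)\ge f(x_k^+)+\nabla f(x_k^+)^T(\hat x_k-x_k^+).\tag{4.17}$$

This needs no further evaluations, and it always holds when $f$ is convex.

**Theorem 4.4** *Suppose that acceptability includes (4.17), with any choice of the matrices $H_k$. If the iterates converge to a strict local maximizer $x^*$, then $x_k=x^*$ for all large $k$.*

**Proof.** Suppose not. Then $f(x_k)<f(x^*)$ for infinitely many $k$. Since $f(x_k)\to f(x^*)$, infinitely many iterations increase $f$. Each of them is accepted by rule (a), so (4.17) gives

$$f(x_{k+1})\le f(\hat x_k)+\|g_{k+1}\|\,\|\hat x_k-x_{k+1}\|.$$

The iterates are bounded and $g_k\to\nabla f(x^*)=0$. Taking limits along these iterations gives $f(x^*)\le\inf_kf(x_k)$, a contradiction. □

## 5 Problems in one or two variables

We return to the unmodified algorithm and show that three variables are necessary for analytic objectives. For a symmetric $2\times2$ matrix $H$, let $\operatorname{adj}H=(\operatorname{tr}H)I-H$ be its adjugate. When $n=2$, we replace E2 by the following assumption.

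**E3** If $H_k$ is positive semidefinite, then either $(H_k+\lambda I)s_k=-g_k$ for some $\lambda\ge0$, or $s_k$ is a nonnegative combination of $-g_k$ and $-(\operatorname{adj}H_k)g_k$.

The first alternative covers every global minimizer of the model, with or without the trust-region constraint [1, Chapter 7]. The second covers Cauchy and dogleg steps.

We shall construct a polygonal norm in which all such steps lead away from the maximizer. We use the curve selection lemma [9]: if $Z$ is semianalytic near the origin and $0\in\overline Z\setminus Z$, then there is a real analytic arc $z(t)$ with $z(0)=0$ and $z(t)\in Z$ for all small $t>0$.

**Lemma 5.1** *Suppose that $f$ is real analytic near $0\in\mathbb R^2$ and has a strict local maximum there. Then there is a norm*

$$V(z)=\max_{\ell\in\mathcal L}\ell^Tz,$$

*with $\mathcal L$ finite, such that the following holds for all sufficiently small $z\ne0$. If $\nabla^2f(z)$ is positive semidefinite and $\ell\in\mathcal L$ satisfies $\ell^Tz=V(z)$, then*

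$$\ell^T\nabla f(z)<0\qquad\text{and}\qquad\ell^T\big(\operatorname{adj}\nabla^2f(z)\big)\nabla f(z)<0.\tag{5.18}$$

**Proof.** Assume that $f(0)=0$. Let $P$ be the first nonzero homogeneous term in the Taylor series of $f$, of degree $j\ge2$. Then $P\le0$, and the zeros of $P$ on the unit circle form a finite symmetric set $\Theta$. Let $V$ be the norm whose unit ball is the polygon with vertex set $\Theta\cup\{\pm e_1,\pm e_2\}$. For each edge, let $\mathcal L$ contain the vector $\ell$ such that $\ell^Tz=1$ on that edge.

Suppose that the conclusion fails. Since $\mathcal L$ is finite, curve selection gives a fixed $\ell\in\mathcal L$ and an analytic arc $z(t)\to0$ along which $z\ne0$, $\ell^Tz=V(z)$, the Hessian is positive semidefinite, and (5.18) is false. Write $g$ and $H$ for the gradient and Hessian along the arc. Let $\tau$ be the limit of $z(t)/\|z(t)\|$ as $t\downarrow0$. From

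$$0\le z^THz=j(j-1)P(z)+O(\|z\|^{j+1})$$

we obtain $P(\tau)=0$. Hence $\tau$ is a vertex of the polygon. As $\ell^T\tau=V(\tau)=1$, it is an endpoint of the edge belonging to $\ell$.

Make an orthogonal change of coordinates so that $\tau=(1,0)^T$ and the other endpoint is $(\cos\alpha,\sin\alpha)^T$, with $0<\alpha\le\pi/2$. Then

$$\ell=(1,\beta)^T,\qquad\beta=\frac{1-\cos\alpha}{\sin\alpha}>0.$$

Use the first coordinate as the parameter, so that $z(t)=(t,y(t))^T$. We have $y(t)=o(t)$. We also have $y(t)\ge0$, because the arc lies in the cone over the edge. The functions $y$ and $\varphi=f\circ z$, and the components of $g$, are convergent series in a fractional power of $t$ and vanish at $t=0$. They may be differentiated term by term. All statements below concern small $t>0$.

Since the maximum is strict, $\varphi(t)\sim-At^\nu$ with $A>0$ and $\nu\ge2$. Hence $\varphi'<0$ and $\varphi''<0$. From $\varphi''=z'^THz'+y''\,\partial_2f$ we deduce that

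$$y''\,\partial_2f\le\varphi''<0.$$

Thus $y$ is not identically zero, and $y(t)\sim Ct^\mu$ with $C>0$ and $\mu>1$. It follows that $\partial_2f<0$, and that $|\partial_2f|$ is at least a positive multiple of $t^{\nu-\mu}$. Since $\varphi'=O(t^{\nu-1})$ and $y'\to0$,

$$\partial_1f=\varphi'-y'\,\partial_2f=o(|\partial_2f|).$$

Therefore $\ell^Tg=(\beta+o(1))\,\partial_2f<0$.

Now let $v=(-\beta,1)^T$ and $\sigma(t)=v^Tg=(1+o(1))\,\partial_2f$. This is a nonzero series vanishing at zero, so $\sigma\sigma'>0$. We use the identity

$$(\ell^Tz')\,\ell^T(\operatorname{adj}H)g=(g^Tz')(v^THv)-(v^Tg)(v^THz').\tag{5.19}$$

It is checked by expansion for $\ell=e_1$ and $v=e_2$, and follows in general by rotation and scaling. Since $g'=Hz'$, its right-hand side equals

$$\varphi'\,v^THv-\sigma\sigma'<0.$$

As $\ell^Tz'\to1$, we obtain $\ell^T(\operatorname{adj}H)g<0$. Both inequalities in (5.18) thus hold along the arc, a contradiction. □

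**Theorem 5.2** *Suppose that E1 holds, and that either $n=1$, or $n=2$ and E3 holds. Let $x^*$ be a strict local maximizer near which $f$ is real analytic. If the iterates of Algorithm 2.1 converge to $x^*$, then $x_k=x^*$ for all large $k$.*

**Proof.** Assume that $x^*=0$ and $f(0)=0$, so that $f(x_k)\le0$ for large $k$. Suppose that a step is accepted at such an iteration while $H_k$ has a negative eigenvalue. Rule (b) then sets $f_{\sup}=f(x_{k+1})<0$. The cap never increases and bounds all later objective values, which contradicts $f(x_k)\to0$. Hence $H_k$ is positive semidefinite at every accepted step with $k$ large.

Let $n=2$, and consider such a step with $x_k\ne0$. Take $V$ from Lemma 5.1, and choose $\ell\in\mathcal L$ with $\ell^Tx_k=V(x_k)$. Under the second alternative of E3, (5.18) gives $\ell^Ts_k\ge0$. Under the first, it gives

$$\det(H_k+\lambda I)\,\ell^Ts_k=-\ell^T(\operatorname{adj}H_k+\lambda I)g_k>0.$$

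The determinant is nonnegative, so again $\ell^Ts_k\ge0$. Therefore

$$V(x_{k+1})\ge\ell^T(x_k+s_k)\ge V(x_k).$$

If $n=1$, take $V=|\cdot|$. Analyticity gives $zf'(z)<0$ for small $z\ne0$, and a step that decreases a convex model satisfies $s_kf'(x_k)<0$. Thus $s_k$ has the sign of $x_k$, and the same inequality holds.

That inequality is trivial when $x_k=0$ or the step is rejected. The sequence $V(x_k)$ is therefore eventually nondecreasing. Since it tends to zero, it is eventually zero. □

The first paragraph of this proof also rules out polynomials of degree at most four, in any dimension, under E1. If the iterates converged to a strict maximizer at the origin without eventually being zero, there would be nonzero points arbitrarily close to it with positive semidefinite Hessians. The quadratic part of $f$ would then vanish, and hence so would its cubic part. For the remaining quartic form, $z^T\nabla^2f(z)z=12\,(f(z)-f(0))<0$ for all $z\ne0$, a contradiction.

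## 6 Conclusion

The second-order convergence theorem of [6] cannot be strengthened to exclude strict maximizers, even for coercive polynomials, exact Newton steps and almost every starting point. For analytic objectives, exact Hessians and exact model minimization, the failure begins precisely in dimension three. No sound test with finite memory removes it, whereas the comparison (4.17) with the best iterate does, and leaves the algorithm unchanged on convex problems.

The maximizers in our examples are necessarily degenerate, and the analysis assumes exact arithmetic. We make no claim that this behaviour is frequent in practice, and we have not tested (4.17) numerically. The least degree of a polynomial exhibiting the behaviour lies between 5 and 12; its exact value remains open.
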